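\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\AGL}{\mathrm{AGL}}
\newcommand{\PSL}{\mathrm{PSL}}
\newcommand{\PGL}{\mathrm{PGL}}
\newcommand{\PGaL}{\mathrm{P\Gamma L}}

\title{Which Galois groups force Chebotarëv's nonvanishing minors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
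\maketitle

\begin{abstract}
Emmrich showed that no minor of the eigenvector matrix of $\M\in\K^{n\times n}$, $n\geq3$, vanishes if the characteristic polynomial is separable and its Galois group contains $A_n$. We determine all permutation groups that have this effect over every field $\K$. Besides $A_n$ and $S_n$ there are exactly ten, all of degree at most nine. The proof uses the classification of finite simple groups and excludes the other primitive groups by matrices in positive characteristic. Over number fields we show that ramification can make up for a small group: a primitive Galois group suffices if, for some prime $p$, an inertia group above $p$ contains a $p$-cycle. This covers every rational matrix whose characteristic polynomial has degree $p$ and is Eisenstein at $p$, and it contains Chebotarëv's theorem on roots of unity.
\end{abstract}

\section{Introduction}

The prototype of a matrix without vanishing minors is due to Chebotarëv.

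\begin{theorem}[see \cite{SL}]\label{thm:cheb}
For a prime $p$ and $\omega=e^{2\pi i/p}$, every square submatrix of the Fourier matrix $\mathbf{F}=(\omega^{jk})_{0\leq j,k<p}$ is invertible.
\end{theorem}

For an invertible $n\times n$ matrix $\U$, this property is equivalent to the uncertainty principle
\[
\|f\|_0+\|\U^{-1}f\|_0\geq n+1\qquad\text{for all }f\neq0,
\]
where $\|\cdot\|_0$ counts nonzero entries, see Tao \cite{Tao}. Emmrich \cite{Emmrich} found that the eigenvector matrix $\U$ of $\M\in\K^{n\times n}$ has the property whenever the Galois group of the characteristic polynomial $\varphi_\M$ contains $A_n$. His hypothesis involves nothing but the eigenvalues. We ask how far such a criterion can reach.

Call a monic separable polynomial $\varphi\in\K[\lambda]$ a \emph{Chebotarëv polynomial} over $\K$ if, for \emph{every} matrix $\M$ over $\K$ with $\varphi_\M=\varphi$, all minors of the eigenvector matrix are nonzero. Call a group $G\leq S_n$ \emph{forcing} if, over every field, every monic separable polynomial whose Galois group acts on the roots as $G$ is a Chebotarëv polynomial. Our main result lists the forcing groups. All actions are the natural ones, and $D_p$ is dihedral of order $2p$.

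\begin{theorem}\label{thm:main}
Let $n\geq3$. A group $G\leq S_n$ is forcing if and only if $G\geq A_n$ or $G$ is one of the following ten groups.
\[
\begin{array}{c|l}
n&G\\\hline
5&C_5,\ D_5,\ \AGL_1(5)\\
6&\PSL_2(5),\ \PGL_2(5)\\
7&D_7,\ \AGL_1(7)\\
8&\PGL_2(7)\\
9&\PSL_2(8),\ \PGaL_2(8)
\end{array}
\]
\end{theorem}

So for $n\geq10$, Emmrich's hypothesis is the weakest condition on the Galois group that works over all fields.

As noted in \cite{Emmrich}, this hypothesis does not cover the Fourier matrix itself. Our second result shows that the missing information is ramification. Call a prime $\ell$ \emph{good} for a prime $p$ if $\ell=p$, or if Theorem \ref{thm:cheb} stays true for a primitive $p$-th root of unity in $\overline{\F}_\ell$. Any other prime divides the norm of a minor of $\mathbf F$, so all but finitely many primes are good for $p$, see \cite{GGI,EK}.

\begin{theorem}\label{thm:ram}
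Let $\K$ be a number field and let $\varphi\in\K[\lambda]$ be monic and separable with primitive Galois group. Let $p$ be a prime and let $\ell$ be good for $p$. If the inertia group of some prime above $\ell$ contains a $p$-cycle, then $\varphi$ is a Chebotarëv polynomial over $\K$.
\end{theorem}

\begin{corollary}\label{cor:eis}
Let $p$ be a prime. The following are Chebotarëv polynomials over $\Q$:
\begin{enumerate}
\item every monic $\varphi\in\Z[\lambda]$ of degree $p$ that is Eisenstein at $p$;
\item the minimal polynomial of any generator of a cyclic number field of degree $p$, apart from finitely many such fields.
\end{enumerate}
\end{corollary}

The companion matrix of $\lambda^p-p$ has the eigenvector matrix $(p^{j/p}\omega^{jk})_{j,k}$, so Theorem \ref{thm:cheb} is one instance of the first part. Exceptions in the second part do occur: $\Q(\cos\frac{2\pi}{23})$ is one for $p=11$. Hence, over $\Q$, the Galois group does not determine whether a polynomial is a Chebotarëv polynomial. By Jordan's theorem on cycles of prime length, Theorem \ref{thm:ram} goes beyond the case $G\geq A_n$ only in the degrees $p$, $p+1$ and $p+2$. We give an infinite family of examples of degree $p+1$.

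The matrices that exclude primitive groups in Theorem \ref{thm:main} have positive characteristic. If only fields of characteristic zero are admitted, the list becomes longer. We do not determine it completely, but we prove the following.

\begin{theorem}\label{thm:zero}
Let $\K$ have characteristic zero and let $\varphi\in\K[\lambda]$ be monic and separable of degree $n\geq3$ with Galois group $G$.
\begin{enumerate}
\item For $n\leq8$, $\varphi$ is a Chebotarëv polynomial if and only if $G$ is primitive. This equivalence fails for $n=9$ and $\K=\Q$.
\item If $\varphi$ is a Chebotarëv polynomial, then for every nonempty proper subset $S$ of the roots, the indicator vectors of the sets $g(S)$, $g\in G$, span $\Q^n$.
\end{enumerate}
\end{theorem}

The condition in the second part implies that $G$ is spreading in the sense of \cite{ACS}.

Emmrich's criterion has so far been combined with results on the Galois groups of random matrices \cite{Eberhard,BGS}. His argument applies to every group that is transitive on the subsets of each size. By Beaumont and Peterson \cite{BP}, this accounts for four of the ten exceptions. Over finite fields, where Galois groups are cyclic, our minors are generalized Moore determinants. Csajbók, Marino, Polverino and Zhou \cite{CMPZ} studied these in connection with rank-metric codes, and our treatment of degree seven extends their argument with the Fano plane.

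Our list without $D_7$ also appears in semigroup theory, as the list of groups with the universal transversal property found by Araújo, Mitchell and Schneider \cite{AMS}. That property is sufficient for forcing, as one sees by partitioning vectors along a flag. Its failure does not produce a matrix, and $D_7$ shows that it is not necessary. Most of our work goes into constructing these matrices. For the reduction to known groups we rely on Dixon \cite{Dixon} and on Bamberg, Giudici, Liebeck, Praeger and Saxl \cite{BGLPS}. The evaluation of a Schur polynomial at $(1,\ldots,1)$ in the proof of Theorem \ref{thm:ram} is taken from the proof of Theorem \ref{thm:cheb} by Evans and Isaacs \cite{EI}.

\textbf{Outline.} Section 2 collects what we need about permutation groups and codes. We prove Theorem \ref{thm:main} in Section 3 and the results in characteristic zero in Section 4. Section 5 carries the results over to Laplacian matrices and gives two examples.

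\section{Background}

Throughout, $\varphi\in\K[\lambda]$ is monic and separable with roots $\lambda_1,\ldots,\lambda_n$ and splitting field $\LL$. The group $G=\Gal(\LL/\K)$ acts on $[n]=\{1,\ldots,n\}$ by $g(\lambda_i)=\lambda_{g(i)}$, and it acts entrywise on vectors and matrices. The eigenvector matrix of a matrix with characteristic polynomial $\varphi$ is unique up to scaling its columns, which does not affect the vanishing of minors.

A group $G\leq S_n$ is \emph{primitive} if it is transitive and preserves no nontrivial partition of $[n]$. It is \emph{$m$-homogeneous} if it is transitive on $m$-subsets. We use the following standard facts \cite{DM}. A primitive group containing a transposition is $S_n$. Primitive groups of degree $3$ or $4$ contain $A_n$, and those of degree $6$ or $8$ are $2$-transitive. The groups $A_n$ for $n\geq3$ and $\PSL_2(8)$ are $m$-homogeneous for all $m$ \cite{BP}.

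A family $v_1,\ldots,v_n$ spanning a space of dimension $m\geq 1$ is called \emph{degenerate} if some $m$ of its members are linearly dependent. A \emph{model} of $G\leq S_n$ over a finite field $\F$ is a family of nonzero vectors $v_1,\ldots,v_n$ spanning $\F^m$ such that for every $g\in G$ there is a semilinear bijection $A$ of $\F^m$ with
\begin{equation}\label{eq:model}
Av_i\in\F^\times v_{g(i)}\qquad\text{for all }i.
\end{equation}

Models can be obtained from codes. Let $C\subseteq\F^n$ be a linear code of dimension $m$ on which no coordinate vanishes identically. If every $g\in G$ is induced by a semilinear monomial automorphism of $C$, then the columns of a generator matrix form a model. It is degenerate if and only if some nonzero codeword has at least $m$ zeros, that is, if $C$ is not an MDS code. The following bound is classical.

\begin{lemma}\label{lem:arc}
If $2\leq m\leq n-2$ and $n>2q-2$, then every family of $n$ vectors spanning $\F_q^m$ is degenerate.
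\end{lemma}

\begin{proof}
Suppose not. Modulo $m-2$ of the vectors, the others give $n-m+2$ distinct points of a projective line, so $n-m\leq q-1$. The dual of an MDS code is MDS, so also $m\leq q-1$. Hence $n\leq2q-2$.
\end{proof}

The next theorem depends on the classification of finite simple groups. It combines \cite[Theorems 1.1 and 1.2]{BGLPS} with the list of $2$-transitive groups \cite[Section 7.7]{DM}.

\begin{theorem}\label{thm:cfsg}
Let $G\leq S_n$ be primitive with $G\not\geq A_n$, and suppose that all orbits of a point stabilizer on the remaining points have the same size. Then, up to relabelling, one of the following holds.
\begin{enumerate}
\item[(a)] $n=p^d$ for a prime $p$, and $G\leq\AGL_d(p)$.
\item[(b)] $n=q+1$ for a prime power $q\geq5$, and $\PSL_2(q)\leq G\leq\PGaL_2(q)$.
\item[(c)] $G$ is contained in one of the groups in Table \ref{tab}.
\end{enumerate}
\end{theorem}

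\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
group&$n$&model&$m$&field\\\hline
$\PGaL_d(q)$, $d\geq3$&$(q^d-1)/(q-1)$&points of projective space&$d$&$\F_q$\\
$\mathrm{P\Gamma U}_3(q)$, $q\geq3$&$q^3+1$&Hermitian curve&$3$&$\F_{q^2}$\\
$\operatorname{Aut}\mathrm{Sz}(q)$, $q\geq8$&$q^2+1$&Suzuki--Tits ovoid&$4$&$\F_q$\\
$\operatorname{Aut}\mathrm{Ree}(q)$, $q\geq27$&$q^3+1$&Ree--Tits ovoid&$7$&$\F_q$\\
$\PGaL_2(q)$, $q=2^f\geq8$&$q(q-1)/2$&irreducible binary quadratic forms, up to scalars&$3$&$\F_q$\\
$\mathrm{Sp}_{2d}(2)$, $d\geq3$&$2^{d-1}(2^d\pm1)$&quadratic forms of given type and polarization&$\leq2d+1$&$\F_2$\\
$S_7$&$21$&vectors of weight two in $\F_2^7$&$6$&$\F_2$\\
$M_{11}$, $M_{12}$&$11$, $12$&ternary Golay codes&$6$&$\F_3$\\
$M_{22}.2$&$22$&twice shortened extended Golay code&$10$&$\F_2$\\
$M_{23}$, $M_{24}$&$23$, $24$&binary Golay codes&$12$&$\F_2$\\
$\mathrm{HS}$&$176$&code of \cite{CW}&$21$&$\F_2$\\
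$\mathrm{Co}_3$&$276$&code of \cite{HPPT}&$23$&$\F_2$
\end{tabular}
\caption{The groups in Theorem \ref{thm:cfsg}(c), each with a model of dimension $m$.}\label{tab}
\end{table}

The $2$-transitive groups $A_7$ of degree $15$, $\PSL_2(11)$ of degree $11$ and $M_{11}$ of degree $12$ lie in $\PGaL_4(2)$, $M_{11}$ and $M_{12}$, respectively. The group $\mathrm{Ree}(3)=\PGaL_2(8)$ of degree $28$ appears in the fifth row. The geometries and Golay codes in the table are the standard ones, see \cite{Wilson,HP}.

\section{Minors and forcing groups}

An \emph{equivariant family} of dimension $m$ for $\varphi$ consists of vectors $v_1,\ldots,v_n$ that span $\LL^m$ and satisfy $g(v_i)=v_{g(i)}$ for all $g\in G$. We first restate the problem in these terms.

\begin{lemma}\label{lem:family}
The polynomial $\varphi$ is a Chebotarëv polynomial if and only if no equivariant family is degenerate. It suffices to test the dimensions $m\leq n/2$.
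\end{lemma}

\begin{proof}
Let $\varphi_\M=\varphi$, and scale each eigenvector $u_i$ so that its first nonzero entry is $1$. Then $g(u_i)=u_{g(i)}$. Restricting the $u_i$ to any $m$ rows gives an equivariant family, and a vanishing minor on these rows makes it degenerate.

Conversely, let the columns of $\mathbf X\in\LL^{m\times n}$ be an equivariant family. Let $\mathbf V$ be the Vandermonde matrix with columns $(1,\lambda_i,\ldots,\lambda_i^{n-1})^T$. Each $g\in G$ permutes the columns of $\mathbf X$ and $\mathbf V$ in the same way, so $\mathbf X\mathbf V^{-1}$ has entries in $\K$. It has rank $m$, so we can add rows to obtain an invertible $\mathbf R\in\K^{n\times n}$. If $\mathbf C$ is the companion matrix of $\varphi$ with eigenvector matrix $\mathbf V$, then $\mathbf{RCR}^{-1}$ has the eigenvector matrix $\mathbf{RV}$, whose first $m$ rows form $\mathbf X$.

Finally, $(\U^{-1})^T$ is an eigenvector matrix of $\M^T$. By Jacobi's identity for complementary minors, it has a vanishing minor of size $n-m$ if $\U$ has one of size $m$.
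\end{proof}

The first part of the next lemma is Emmrich's argument.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $G$ is $m$-homogeneous, no equivariant family of dimension $m$ is degenerate.
\item If $\varphi$ is a Chebotarëv polynomial, then $G$ is primitive.
\item If $G$ is primitive, the vectors of an equivariant family are nonzero, and for $m\geq2$ no two of them are proportional.
\item If $G$ is transitive and $\varphi/(\lambda-\lambda_n)$ is a Chebotarëv polynomial over $\K(\lambda_n)$, then $\varphi$ is one over $\K$. In particular, a transitive group is forcing if its point stabilizer is forcing on the remaining points.
\item If $G\leq S_n$ is not forcing, then no subgroup of $G$ is forcing.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Some $m$-subset indexes a basis, and $G$ permutes the subsets that do so.

(2) If $G$ is intransitive, the indicator function of an orbit is a degenerate family of dimension one. Let $G$ be transitive with a block $B\ni1$, where $1<|B|<n$. Choose $\alpha\in\LL\setminus\K$ fixed by the stabilizer of $B$, and put $v_{g(1)}=(1,g(\alpha))^T$. This is an equivariant family of dimension two that is constant on $B$.

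(3) By transitivity, if one vector is zero then all are. Proportionality is a $G$-invariant equivalence relation. For $m\geq2$ it has more than one class, so its classes are singletons.

(4) Consider a degenerate family. By transitivity all its vectors are nonzero, so $m\geq2$, and some dependent $m$-subset contains $n$. The vector $v_n$ has entries in $\K(\lambda_n)$. Apply an $(m-1)\times m$ matrix over this field whose kernel is spanned by $v_n$. The images of $v_1,\ldots,v_{n-1}$ form a degenerate equivariant family for $\varphi/(\lambda-\lambda_n)$.

(5) Regard a matrix with group $G$ and a vanishing eigenvector minor as a matrix over the fixed field of the subgroup.
\end{proof}

\begin{lemma}\label{lem:seven}
An irreducible separable $\varphi$ of degree $5$ is a Chebotarëv polynomial. The same holds in degree $7$ if $\operatorname{char}\K\neq2$ or $G\geq D_7$.
\end{lemma}

\begin{proof}
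A transitive group of prime degree is primitive. By Lemmas \ref{lem:family} and \ref{lem:basic}(3), only $n=7$ and $m=3$ remain. Identify $[7]$ with $\Z/7\Z$ so that $G$ contains $x\mapsto x+1$, and also $x\mapsto-x$ if $G\geq D_7$.

A degenerate family gives seven distinct points in the projective plane, and a line that contains exactly the points indexed by some set $B$ with $3\leq|B|\leq6$. The seven translates of $B$ are distinct and also arise from lines, so any two share at most one element. Thus $7\binom{|B|}2\leq21$. It follows that $|B|=3$ and that every pair lies in exactly one translate. The points therefore form a Fano plane, which requires characteristic two.

If $G\geq D_7$, then $-B$ also arises from a line and is therefore a translate of $B$. So $B$ is preserved by a reflection and has the form $\{a-d,a,a+d\}$. Then $B$ and $B+d$ share two elements, a contradiction.
\end{proof}

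To exclude a group we turn a finite configuration into a matrix, using Noether's device of passing to a field of invariants.

\begin{lemma}\label{lem:model}
A group $G\leq S_n$ that has a degenerate model is not forcing.
\end{lemma}

\begin{proof}
Let $v_1,\ldots,v_n\in\F^m$ be the model and let $H$ be the finite group of all pairs $(g,A)$, with $g\in G$, that satisfy \eqref{eq:model}. Let $\E=\F(\mathbf Z,x_1,\ldots,x_n)$, where the $x_i$ and the entries of the $m\times m$ matrix $\mathbf Z$ are independent variables.

For $h=(g,A)\in H$ write $Av=\mathbf B\theta(v)$ with $\mathbf B\in\mathrm{GL}_m(\F)$ and $\theta\in\operatorname{Aut}\F$. Let $h$ act on $\E$ by $\theta$ on $\F$, by $\mathbf Z\mapsto\mathbf{ZB}$ and by $x_i\mapsto x_{g(i)}$. This is a group action, and
\[
h(\mathbf Zv)=\mathbf Z(Av)\qquad\text{for all }v\in\F^m.
\]
Let $w_i$ be the vector $\mathbf Zv_i$ divided by its first entry, which is nonzero. Then $h(w_i)=w_{g(i)}$.

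Put $\K=\E^H$ and $\varphi=\prod_i(\lambda-x_i)\in\K[\lambda]$. By Artin's theorem, $\varphi$ has Galois group $G$, and its splitting field is the fixed field of the pairs with $g=1$. These pairs fix every $w_i$. So the $w_i$ form an equivariant family for $\varphi$ with the same dependent subsets as the $v_i$, and Lemma \ref{lem:family} applies.
\end{proof}

The groups acting on a projective line need the most care, because the line itself is a nondegenerate model.

\begin{lemma}\label{lem:line}
For every prime power $q\geq9$, the group $\PGaL_2(q)$ on $q+1$ points has a degenerate model.
\end{lemma}

\begin{proof}
\emph{Case 1: $q$ is not prime.} Let $r$ be a power of the characteristic and let $1\leq a<r$ with $a+r<q$. To each point $(x:y)$ of the projective line attach the vector
\[
(x^a,x^{a-1}y,\ldots,y^a)\otimes(x^r,y^r)\in\F_q^{2a+2}.
\]
Up to scalars, these vectors are permuted linearly by $\mathrm{GL}_2(q)$ and semilinearly by field automorphisms. Linear forms correspond to polynomials $P_0(x)+x^rP_1(x)$ with $\deg P_i\leq a$. These have degree less than $q$, so the vectors span $\F_q^{2a+2}$ and form a model. We need a nonzero polynomial of this shape with at least $2a+2$ zeros, where $\infty$ counts as a zero if the coefficient of $x^{a+r}$ vanishes.

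If $\F_q$ has a proper subfield $\F_r$ with $r\geq3$, take $a=1$ and $x^r-x$. Otherwise $q=2^e$ with a prime $e\geq5$, and we take $a=2$, $r=8$. For $q=32$ the polynomial
\[
x^{10}+x^9+x^8+x^2+x=x(x^5+x^2+1)(x^4+x^3+x^2+x+1)
\]
has six zeros in $\F_{32}$.

Let $e\geq7$, let $\Tr\colon\F_q\to\F_2$ be the trace, and put $\psi(u)=(-1)^{\Tr u}$. Since $e$ is odd, the group $T=\{z\in\F_{q^2}:z^{q+1}=1\}$ contains a cube root of unity $\rho\notin\F_q$. Every $u\in\F_q$ equals $z+z^{-1}$ for exactly two elements of the disjoint union of $T$ and $\F_q^\times$. Hence Weil's bound for Kloosterman sums \cite{Weil} gives
\[
\kappa:=\sum_{z\in T}\psi(z+z^{-1})=-\sum_{z\in\F_q^\times}\psi(z+z^{-1})\geq-2\sqrt q.
\]
For $u_1,u_2\in\F_q$, the element $z=u_1+u_2\rho$ lies in $T$ if and only if $u_1^2+u_1u_2+u_2^2=1$. The map $w\mapsto w+w^{-1}$ then sends $z,\rho z,\rho^2z$ to $u_2,u_1+u_2,u_1$. So the number of $z\in T$ with $\Tr u_1=\Tr u_2=0$ is $(q+1+3\kappa)/4>0$.

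Fix such a $z$. None of $u_1,u_2,u_1+u_2$ is zero, since otherwise the other two would equal $1$, and $\Tr1=1$. We have
\[
u(u+u_1)(u+u_2)(u+u_1+u_2)=u^4+u^2+cu
\]
for some $c\in\F_q$. Each of the four roots has trace zero, and thus has two preimages under $x\mapsto x^2+x$. Substituting $u=x^2+x$ shows that $x^8+(1+c)x^2+cx$ has eight zeros in $\F_q$.

\emph{Case 2: $q=p\geq11$ is prime.} Let $Q$ be the set of nonzero squares modulo $p$, and let $k=(p-1)/2$. Let $\ell$ be a prime that is a nonsquare modulo $p$, and let $\zeta\in\overline\F_\ell$ have order $p$. The polynomial $P(t)=\prod_{r\in Q}(t-\zeta^r)$ has coefficients in $\F=\F_{\ell^2}$. Take the coefficient vectors of its multiples $c(t)$ in $\F[t]/(t^p-1)$, and append $c(1)$ as the coordinate at $\infty$. Up to scaling this coordinate, we obtain the extended quadratic residue code of length $p+1$ and dimension $k+1$.

By the Gleason--Prange theorem \cite{AM}, \cite[Section 6.6]{HP}, every element of $\PSL_2(p)$ is induced by a monomial automorphism of this code. The map $c(t)\mapsto c(t)^\ell$ is a semilinear automorphism that induces $x\mapsto\ell x$, which lies outside $\PSL_2(p)$. So the code gives a model of $\PGL_2(p)=\PGaL_2(p)$. It remains to choose $\ell$ so that the model is degenerate.

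Suppose first that $p\equiv11\pmod{12}$. Then $-1$ and $-3$ are nonsquares modulo $p$. So $N=(p-3)/4$ is a nonsquare and has a prime factor $\ell$ that is a nonsquare. The Gaussian periods $\eta=\sum_{r\in Q}\zeta^r$ and $\eta'=\sum_{r\in Q}\zeta^{-r}$ satisfy $\eta\eta'=(p+1)/4=N+1$, which equals $1$ in $\F$. Since $k$ is odd and $\sum_{r\in Q}r\equiv0\pmod p$, we have
\[
P(t)=t^k-\eta t^{k-1}+\cdots+\eta't-1.
\]
In $(t+\eta)P(t)$ the coefficients of $t^k$ and $t$ therefore vanish. This polynomial has at most $k$ nonzero coefficients, so it gives a nonzero codeword with at least $k+1$ zeros.

For the other primes let $\ell$ be the least positive nonsquare, which is a prime. By Lemma \ref{lem:arc} it suffices to show that $p+1>2\ell^2-2$. This is clear for $\ell=2$. For $\ell=3$ it holds because then $p\geq17$.

Let $\ell\geq5$. Then $3$ is a square, so $p\equiv1\pmod{12}$ and $-1$ is a square. Thus $\pm a$, $\pm2a$ and $3a$ are squares for $1\leq a<\ell$. Suppose that $p<2\ell^2$. As $\ell\nmid p$, there is an integer $j$ with $0<|2j\ell-p|<\ell$, and it satisfies $1\leq j\leq\ell$. Then $2j\ell$ is a square, so $j$ is a nonsquare and $j=\ell$. The two numbers $(2\ell\pm1)\ell-p$ are now even, nonzero and smaller than $2\ell$ in absolute value, so they are squares. Hence $2\ell-1$ and $2\ell+1$ are both nonsquares. But one of them equals $3a$ with $a<\ell$, a contradiction. Therefore $p>2\ell^2$.
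\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The groups containing $A_n$ and the two groups of degree nine are forcing by Lemma \ref{lem:basic}(1). The listed groups of degree five and seven are forcing by Lemma \ref{lem:seven}. The groups $\PSL_2(5)$, $\PGL_2(5)$ and $\PGL_2(7)$ have the point stabilizers $D_5$, $\AGL_1(5)$ and $\AGL_1(7)$, so they are forcing by Lemma \ref{lem:basic}(4).

Conversely, let $G\not\geq A_n$ be forcing. Every finite permutation group is a Galois group over some field, so $G$ is primitive by Lemma \ref{lem:basic}(2), and $n\geq5$. By Lemmas \ref{lem:arc} and \ref{lem:model},
\begin{equation}\label{eq:none}
G\text{ has no model over a finite field }\F\text{ with }2\leq m\leq n-2\text{ and }n>2|\F|-2.
\end{equation}

We claim that the space $V_0\subset\Q^n$ of vectors with sum zero is an irreducible $G$-module. Otherwise, by Maschke's theorem, it has a submodule $V$ with $1\leq\dim V\leq(n-1)/2$. Reduce the lattice $(V+\Q\mathbf1)\cap\Z^n$ modulo $2$. The result is a $G$-invariant binary code that contains $\mathbf1$ and has dimension $m=\dim V+1$. Since $2\leq m\leq n-2$, this contradicts \eqref{eq:none}.

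It follows that the orbits of a point stabilizer on the remaining points all have the same size \cite{Dixon}. We include the short argument. Let these orbits have sizes $k_1,\ldots,k_s$. Then $D=\operatorname{End}_G(V_0)$ is a division algebra of dimension $s$ over $\Q$, and $V_0$ has dimension $f=(n-1)/s$ over $D$. The adjacency matrix of the orbital graph of valency $k_i$ has trace $0$, and hence trace $-k_i$ on $V_0$. This is $f$ times its trace on $D$, which is an integer. So $f$ divides every $k_i$, and $\sum_ik_i=fs$ gives $k_i=f$.

Now Theorem \ref{thm:cfsg} applies. Case (c) is impossible, because every model in Table \ref{tab} violates \eqref{eq:none}.

In case (b), Lemmas \ref{lem:model} and \ref{lem:line} leave $q\in\{5,7,8\}$. The group $\PSL_2(7)$ preserves the extended binary Hamming code of length $8$ and dimension $4$, and is excluded by \eqref{eq:none}. The other five groups are in the list.

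In case (a) with $d\geq2$ we have $n\geq8$, and the vectors $(1,x)$, $x\in\F_p^d$, form a model that violates \eqref{eq:none}. So $d=1$. For $p\geq11$ the group $\PGL_2(p)$ is not forcing. By Lemma \ref{lem:basic}(4) and (5), neither its point stabilizer $\AGL_1(p)$ nor any subgroup of it is forcing. For $p=7$, the groups $C_7$ and $C_7\rtimes C_3$ preserve the Fano plane formed by the translates of $\{1,2,4\}$, so they fall under case (c). The remaining transitive subgroups of $\AGL_1(5)$ and $\AGL_1(7)$ are in the list.
\end{proof}

\section{Minors in characteristic zero and applications}

Theorem \ref{thm:ram} rests on the following local form of Chebotarëv's theorem.

\begin{lemma}\label{lem:local}
Let $\LL/\E$ be a cyclic extension of number fields of prime degree $p$, with generating automorphism $\sigma$. Suppose that it is totally ramified at a prime $\mathfrak P$ above $\ell$, and that $\ell$ is good for $p$. If $b_1,\ldots,b_r\in\LL$ are linearly independent over $\E$ and $J\subseteq\Z/p\Z$ has $r$ elements, then
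\[
\det\big(\sigma^j(b_a)\big)_{a\in[r],\,j\in J}\neq0.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the valuation at $\mathfrak P$, with $\nu(\LL^\times)=\Z$ and $\nu(\E^\times)=p\Z$. Choose $\pi\in\LL$ with $\nu(\pi)=1$, and write
\[
b_a=\sum_{e=0}^{p-1}c_{a,e}\pi^e,\qquad c_{a,e}\in\E.
\]
The nonzero terms of this sum have distinct valuations. Let $e_a$ be the exponent of the term of least valuation. We may assume that $e_1,\ldots,e_r$ are distinct: subtract $\E$-multiples of $b_1$ from the later elements to remove their terms with exponent $e_1$, then continue with $b_2$, and so on. This does not change the determinant.

Put $y_j=\sigma^j(\pi)/\pi$. These are distinct units at $\mathfrak P$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:cb}
\det\big(\sigma^j(b_a)\big)=\Delta(y)\sum_{I}\det\big(c_{a,e}\pi^e\big)_{a\in[r],\,e\in I}\;s_I(y).
\end{equation}
Here $I$ runs over the $r$-subsets of $\{0,\ldots,p-1\}$, the factor $\Delta(y)\neq0$ is the Vandermonde determinant of $(y_j)_{j\in J}$, and $s_I(y)=\det(y_j^e)_{e\in I,j\in J}/\Delta(y)$ is a Schur polynomial, which has integer coefficients.

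We show that every $s_I(y)$ is a unit at $\mathfrak P$. Since $\sigma$ acts trivially on the residue field, $y_j$ has residue $\zeta^j$, where $\zeta$ is the residue of $y_1$ and $\zeta^p=1$. If $\ell\neq p$, the ramification is tame, so $\zeta\neq1$. Then $\Delta(y)s_I(y)$ reduces to a Fourier minor, which is nonzero because $\ell$ is good. If $\ell=p$, then $\zeta=1$. For $I=\{i_1<\cdots<i_r\}$ the residue of $s_I(y)$ is then that of
\[
s_I(1,\ldots,1)=\prod_{1\leq a<a'\leq r}\frac{i_{a'}-i_a}{a'-a},
\]
and all numerators and denominators lie between $1$ and $p-1$.

Row $a$ of the matrix $(c_{a,e}\pi^e)$ has a unique entry of least valuation, which lies in column $e_a$ and has valuation $\nu(b_a)$. So the summand in \eqref{eq:cb} with $I=\{e_1,\ldots,e_r\}$ has valuation $\sum_a\nu(b_a)$, and all other summands have larger valuation. The sum is therefore nonzero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ram}]
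Let $\sigma$ be the $p$-cycle, let $B\subseteq[n]$ be the set of points it moves, and let $\E\subset\LL$ be its fixed field. Since $\sigma$ lies in an inertia group above $\ell$, Lemma \ref{lem:local} applies to $\LL/\E$.

Let $v_1,\ldots,v_n$ be an equivariant family of dimension $m$, and let $\mathcal B$ be the collection of $m$-subsets that index bases. It is nonempty and $G$-invariant. We show that it is also invariant under all permutations of $B$.

Let $S\in\mathcal B$ with $r=|S\cap B|\geq1$. The vectors $v_i$, $i\in S\setminus B$, are independent and have entries in $\E$. Choose $\mathbf R\in\E^{r\times m}$ whose kernel is spanned by them. Fix $i_0\in B$ and put $(b_1,\ldots,b_r)^T=\mathbf Rv_{i_0}$. For every $r$-subset $J\subseteq\Z/p\Z$ we have
\[
(S\setminus B)\cup\{\sigma^j(i_0):j\in J\}\in\mathcal B
\quad\Longleftrightarrow\quad
\det\big(\sigma^j(b_a)\big)_{a\in[r],\,j\in J}\neq0.
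\]
The left side holds for one $J$, so the $b_a$ are linearly independent over $\E$. By Lemma \ref{lem:local} it then holds for every $J$, as required.

The group of permutations preserving $\mathcal B$ thus contains the primitive group $G$ and a transposition, so it is $S_n$. Hence the family is nondegenerate, and Lemma \ref{lem:family} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eis}]
In both cases the Galois group is transitive of prime degree, hence primitive. If $\varphi$ is Eisenstein at $p$, an inertia group above $p$ is transitive on the $p$ roots, so it contains a $p$-cycle. In a cyclic field of degree $p$, the inertia group of every ramified prime is generated by a $p$-cycle. An exceptional field is therefore unramified outside the finite set of primes that are not good for $p$. By Hermite's theorem there are only finitely many such fields of degree $p$.
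\end{proof}

The last proof of this section converts a vanishing sum into a vanishing minor. This device is familiar from the construction of MDS codes, see \cite{RL}.

\begin{proof}[Proof of Theorem \ref{thm:zero}]
We begin with (2). The group $G$ is primitive by Lemma \ref{lem:basic}(2). Suppose that $0\neq y\in\Q^n$ is orthogonal to the indicator vectors of all the sets $g(S)$. By transitivity, $m=|S|\geq2$. Let $\alpha$ generate a normal basis of $\LL/\K$ and put
\[
x_i=\sum_{g\in G}y_{g^{-1}(i)}\,g(\alpha).
\]
Then $x_i\neq0$, $g(x_i)=x_{g(i)}$ and $\sum_{i\in S}x_i=0$. In characteristic zero the $x_i$ are therefore not all equal, and by primitivity they are pairwise distinct. Since $m<n$, the vectors
\[
v_i=(1,x_i,\ldots,x_i^{m-2},x_i^m)^T
\]
span $\LL^m$ and form an equivariant family. The polynomial $\prod_{i\in S}(t-x_i)$ has no term $t^{m-1}$, so the $v_i$ with $i\in S$ lie in a hyperplane. This contradicts Lemma \ref{lem:family}.

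In (1), primitivity is necessary by Lemma \ref{lem:basic}(2). It is sufficient for $n=3,4$ by Lemma \ref{lem:basic}(1), and for $n=5,7$ by Lemma \ref{lem:seven}. For $n=6,8$ the group is $2$-transitive, so $\varphi/(\lambda-\lambda_n)$ is irreducible over $\K(\lambda_n)$, and Lemmas \ref{lem:seven} and \ref{lem:basic}(4) apply.

For $n=9$, let $S_3\wr S_2$ act on the cells of a $3\times3$ grid. This action is primitive, and the group is a Galois group over $\Q$. The orbit of a row consists of only six sets. By (2), no rational polynomial with this group is a Chebotarëv polynomial.
\end{proof}

\section{Laplacian matrices and examples}

The Laplacian matrix $\mathbf L$ of a graph always has the eigenvalue $0$. As in \cite{Emmrich}, we therefore write $\varphi_{\mathbf L}=\lambda\cdot\xi$ and impose the hypothesis on $\xi$.

\begin{theorem}\label{thm:lap}
Let $\mathbf L$ be the Laplacian matrix of a connected graph on $n\geq2$ vertices. If $\xi$ is a Chebotarëv polynomial over $\Q$, then all minors of the eigenvector matrix $\U$ of $\mathbf L$ are nonzero.
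\end{theorem}

\begin{proof}
Let $u_1=\mathbf1$, and scale $u_2,\ldots,u_n$ as in the proof of Lemma \ref{lem:family}. They span the hyperplane of vectors with sum zero, which projects onto any $m<n$ coordinates. Their restrictions to $m$ rows thus form an equivariant family for $\xi$. Hence all minors that avoid the first column are nonzero.

The columns of $\U$ are real and orthogonal, so $(\U^{-1})^T$ differs from $\U$ only by column scaling. By Jacobi's identity, a proper minor that contains the first column vanishes only if its complementary minor does, and the latter avoids the first column.
\end{proof}

For instance, by Lemma \ref{lem:seven} the conclusion holds for every connected graph on six or eight vertices for which $\xi$ is irreducible.

We close with one example on each side of Theorem \ref{thm:ram}.

\begin{example}
Let $p>163$ be prime and let $\varphi(\lambda)=\Phi_p(\lambda,1/p)$, where $\Phi_p$ is the classical modular polynomial. An elliptic curve over $\Q$ with $j$-invariant $1/p$ has no complex multiplication. So the $p+1$ roots of $\varphi$ are distinct and correspond to its subgroups of order $p$, and $G\leq\PGL_2(p)$. By Theorem \ref{thm:main}, $G$ is not forcing.

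Write $1/p=j(\tau)$ with a Tate parameter $\tau\in\Q_p$ of valuation $1$. One root of $\varphi$ is $j(\tau^p)\in\Q_p$. The others are the values of $j$ at the $p$-th roots of $\tau$ and have valuation $-1/p$. Inertia fixes the first root and is transitive on the others, so it contains a $p$-cycle. By Mazur's theorem \cite{Mazur}, no elliptic curve over $\Q$ has a rational isogeny of degree $p$. So $G$ has no fixed point, and is therefore $2$-transitive. Theorem \ref{thm:ram} shows that $\varphi$ is a Chebotarëv polynomial over $\Q$.
\end{example}

\begin{example}
Let $\zeta=e^{2\pi i/23}$ and $\delta=\sqrt{-23}\in\Q(\zeta)$. The field $\Q(\zeta+\zeta^{-1})$ is cyclic of degree $11$. Its automorphisms are induced by the maps $\zeta\mapsto\zeta^r$, where $r$ runs over the nonzero squares modulo $23$, and these maps fix $\delta$. They permute the eleven real vectors
\[
v_r=\big(\zeta^r+\zeta^{-r},\ \delta(\zeta^r-\zeta^{-r}),\ \delta(\zeta^{3r}-\zeta^{-3r})\big)^T.
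\]
The linear forms in $v_r$ are exactly the expressions $\zeta^{-3r}h(\zeta^{2r})$ with $h(t)=a(t^3-1)+bt^2+ct$. A nonzero $h$ has at most three roots, so the $v_r$ span and form an equivariant family of dimension three.

The squares $1$, $4$ and $18$ add up to $23$. Hence $(t-\zeta^2)(t-\zeta^8)(t-\zeta^{36})$ is such a polynomial $h$, and $v_1,v_4,v_{18}$ are dependent. By Lemma \ref{lem:family}, the minimal polynomial of $2\cos\frac{2\pi}{23}$ is not a Chebotarëv polynomial over $\Q$. Its field is totally ramified at $23$, so the assumption that $\ell$ is good cannot be dropped from Theorem \ref{thm:ram}.
\end{example}

\end{document}
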